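\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\nmvla}{\mathit{NMVL}_A}
\newcommand{\nmvlr}{\mathit{NMVL}_R}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bH}{\mathbf H}
\newcommand{\bi}{\mathbf i}
\newcommand{\bj}{\mathbf j}
\newcommand{\eps}{\varepsilon}

\title{The Complexity of Calculi for\\ Non-deterministic Finite-valued Logics}
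\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, in every non-deterministic many-valued logic with finitely many
truth values and connectives, derivability of labelled sequents is either in P
or coNP-complete. The condition separating the two cases can be checked from
the truth tables. The same holds for validity of ordinary sequents, provided
that there are no nullary connectives. We also show that this proviso is
necessary, unless $\mathrm P=\mathrm{NP}$. Up to polynomial-time equivalence,
every nontrivial problem in coNP is the validity problem for ordinary sequents
of such a logic with one nullary connective, and is also the single-conclusion
consequence relation of such a logic with none.
\end{abstract}

\section{Introduction}
\label{s: introduction}

A finite \emph{non-deterministic matrix}, or \emph{Nmatrix},
$M$~\cite{AvronK05,AvronL05} consists of a set of truth values
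$V=\{v_1,\ldots,v_n\}$ and of truth tables
$\ast:V^\ell\rightarrow 2^V\setminus\{\emptyset\}$ for finitely many
connectives. Kaminski~\cite{Kaminski22} turns these tables into two sound and
complete calculi, $\nmvla$ and $\nmvlr$, whose sequents are built from formulas
labelled with truth values, and concludes that the calculi are decidable. In
this paper we determine, for every $M$, how hard their decision problem is. We
also ask what happens when the labels are given up in favor of a set of
designated values. The answers are as follows.

\begin{center}
\begin{tabular}{l|l|l}
 & no nullary connectives & nullary connectives allowed\\ \hline
labelled sequents & P or coNP-complete & P or coNP-complete\\
ordinary sequents & P or coNP-complete & all of coNP\\
single conclusion & all of coNP & all of coNP
\end{tabular}
\end{center}

\noindent
Here ``all of coNP'' means that each language in coNP, other than the empty and
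the full one, is polynomial-time equivalent to the problem in question for
some~$M$.

That all these problems are in coNP is well known, cf.~\cite{CaleiroFM24}.
Implication for two-valued deterministic connectives is classified
in~\cite{BeyersdorffMTV09}, and a class of tractable calculi with two-valued
non-deterministic semantics is described in~\cite{LahavZ19}. Systems of
polynomial equations over a finite algebra are equivalent to constraint
satisfaction problems~\cite{LaroseZ06}, whereas for a single equation there is
conditional evidence of intermediate complexity~\cite{IdziakKK20}. We are not
aware of an earlier classification for Nmatrices.

Our dichotomy uses the theorem of Bulatov~\cite{Bulatov17} and
Zhuk~\cite{Zhuk20} on constraint satisfaction, and contains it as a special
case. However, it does not result from applying that theorem to the truth
tables. For example, let $n=3$ and let the only connective be
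$\ast(a,b)=V\setminus\{a\}$. As a constraint, this table expresses
3-colorability. Yet derivability is in P, because the pairs
$\{\varphi,\ast(\varphi,\psi)\}$ form a forest. In general, a formula is the
output of only one table, and a sequent may have no means of saying that two
formulas have the same value. Moreover, two occurrences of the same formula
\emph{must} have the same value, so a non-deterministic choice cannot be
repeated independently. We overcome this by passing to a structure whose
elements are sets, and families of sets, of truth values.

Section~\ref{s: signs} fixes the terminology and quotes the results on
constraint satisfaction that we need. In Section~\ref{s: template} we state the
dichotomy and prove its algorithmic part, and in Section~\ref{s: hardness} we
prove its hardness part. Section~\ref{s: labels} deals with the three remaining
entries of the above table. The appendix extends the dichotomy for labelled
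sequents to partial truth tables.

\section{Signed formulas and constraints}
\label{s: signs}

All Nmatrices are finite, all reductions are polynomial-time many-one
reductions, and there are infinitely many atomic formulas. A \emph{valuation}
is a map $v$ from formulas to $V$ satisfying
\begin{equation}
\label{eq: valuation}
v(\ast(\varphi_1,\ldots,\varphi_\ell))\in
\ast(v(\varphi_1),\ldots,v(\varphi_\ell)).
\end{equation}
Table entries are non-empty. Hence, any map that is defined on a set closed
under subformulas and satisfies~(\ref{eq: valuation}) there extends to a
valuation. We use this fact without further mention.

\begin{definition}
Let $\cK$ be a family of subsets of $V$, called \emph{signs}. A \emph{signed
formula} is a pair $(\varphi,K)$ with $K\in\cK$, and $v$ \emph{satisfies} it if
$v(\varphi)\in K$. The problem $\Sat(M,\cK)$ asks whether some valuation
satisfies all members of a given finite set of signed formulas.
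\end{definition}

This problem is in NP: one guesses the values of the subformulas.

A \emph{labelled sequent} is an expression $\Gamma\rightarrow\Delta$, where
$\Gamma$ and $\Delta$ are finite sets of pairs $(\varphi,k)$, $k=1,\ldots,n$.
It is \emph{valid} if the set
\[
\{(\varphi,\{v_k\}):(\varphi,k)\in\Gamma\}\cup
\{(\varphi,V\setminus\{v_k\}):(\varphi,k)\in\Delta\}
\]
is unsatisfiable. All we need about $\nmvla$ and $\nmvlr$ is that each of them
derives exactly the valid labelled sequents~\cite{Kaminski22}. Every subset of
$V$ is an intersection of sets $V\setminus\{v_k\}$. Thus, derivability is
equivalent to the complement of $\Sat(M,2^V)$.\footnote{We mean derivability
without hypotheses. Derivability from a finite set of sequents is coNP-complete
whenever $n\geq2$, because hypotheses over atomic formulas can express
arbitrary clauses.}

Suppose that $M$ is equipped with a set $D\subseteq V$ of \emph{designated}
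values. An \emph{ordinary sequent} $\Gamma\Rightarrow\Delta$, where $\Gamma$
and $\Delta$ are finite sets of formulas, is \emph{falsified} by a valuation
that designates all of $\Gamma$ and none of $\Delta$. It is \emph{valid} if no
valuation falsifies it. So, validity is the complement of
$\Sat(M,\{D,V\setminus D\})$. The \emph{single-conclusion consequence} of $M$
is the set of valid sequents $\Gamma\Rightarrow\varphi$.

\medskip
Let $\bA$ be a finite set with finitely many relations. An instance of
$\CSP(\bA)$ is a finite set of constraints, each requiring a tuple of variables
to belong to a relation of $\bA$, and the question is whether it has a
solution. A \emph{polymorphism} of $\bA$ is an operation that, applied
coordinatewise, preserves all relations of $\bA$. An operation $w$ of arity
$p\geq2$ is \emph{cyclic} if
$w(x_1,\ldots,x_p)=w(x_2,\ldots,x_p,x_1)$, and a 4-ary operation $s$ is a
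\emph{Siggers} operation if $s(x,y,z,x)=s(y,x,y,z)$. Idempotency is not
required.

\begin{theorem}
\label{t: csp}
For a finite structure $\bA$ the following are equivalent.
\begin{enumerate}
\item $\bA$ has a Siggers polymorphism.
\item $\bA$ has a cyclic polymorphism.
\item $\bA$ has a cyclic polymorphism of each prime arity $p>|\bA|$.
\end{enumerate}
If these conditions hold, then $\CSP(\bA)$ is in {\rm P}. Otherwise, it is
{\rm NP}-complete.
\end{theorem}

The equivalences are from~\cite{BartoK12,KearnesMM14,Siggers10}, hardness is
from~\cite{BulatovJK05}, and tractability is from~\cite{Bulatov17,Zhuk20}.
See~\cite{BartoOP18} for the formulation without idempotency.

\begin{remark}
Our structures have several disjoint \emph{sorts}, and each coordinate of each
relation ranges over one sort. A polymorphism is then a family of operations of
the same arity, one on each sort. Theorem~\ref{t: csp} applies to this setting.
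Indeed, regard the sorts as unary relations on their union, and extend the
operations by one fixed value on all tuples that mix sorts. The extension
preserves the above identities, since the same variables occur on both sides of
each of them.
\end{remark}

\section{Translating truth tables to constraints}
\label{s: template}

Let $g_1,\ldots,g_r$, $r\geq0$, be the unary connectives of $M$. Let $\cP$ be
the set of non-empty subsets of $V$, and let $\cQ$ be the set of non-empty
subsets of $\cP$. For $S,E_1,\ldots,E_r\subseteq V$ we put
\[
[S;E_1,\ldots,E_r]=\{a\in S: g_j(a)\cap E_j\neq\emptyset,\ j=1,\ldots,r\}.
\]

\begin{definition}
The structure $\bB=\bB(M,\cK)$ has the sorts $\cP$ and $\cQ$, ranged over by
$S$ and $\cE$, respectively, and the following relations. For each $K\in\cK$,
it has the unary relation
\begin{equation}
\label{eq: sign}
S\subseteq K.
\end{equation}
For each connective $\ast$ of arity $\ell\geq2$, it has the set of all
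$(S_1,\ldots,S_\ell,\cE)$ such that
\begin{equation}
\label{eq: table}
\ast(a_1,\ldots,a_\ell)\cap E\neq\emptyset
\quad\mbox{for all } a_1\in S_1,\ldots,a_\ell\in S_\ell\mbox{ and }E\in\cE.
\end{equation}
Finally, it has the set of all $(S,\cE_1,\ldots,\cE_r,\cE)$ such that
\begin{equation}
\label{eq: unary}
[S;E_1,\ldots,E_r]\in\cE
\quad\mbox{for all } E_1\in\cE_1,\ldots,E_r\in\cE_r.
\end{equation}
\end{definition}

Condition~(\ref{eq: table}) comes from reading the logical rule of $\nmvlr$
backwards. Associate with each formula the set of values that do \emph{not}
label it in a succedent. Then the condition says that, if the succedent contains
all labelled formulas introduced by the rule, it also contains the labelled
formula of one of the premises. This is the familiar saturation condition of
cut-free completeness proofs, cf.~\cite{AvronK05}. For power structures in
constraint satisfaction, see~\cite{FederV98}.

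\begin{theorem}[Dichotomy]
\label{t: dichotomy}
Let $M$ be a finite Nmatrix and let $\cK$ be a family of signs that contains
the table of each nullary connective of $M$.\footnote{The table of a nullary
connective is a non-empty subset of $V$.} If $\bB(M,\cK)$ has a Siggers
polymorphism, then $\Sat(M,\cK)$ is in {\rm P}. Otherwise, $\Sat(M,\cK)$ is
{\rm NP}-complete, even for formulas whose depth is bounded by a constant
depending on $M$ and $\cK$.
\end{theorem}

The structure $\bB$ is finite and computable from the tables. Therefore, we have
the following corollary.

\begin{corollary}
\label{c: dichotomy}
For each finite Nmatrix, derivability in $\nmvla$ and $\nmvlr$ is in {\rm P} or
is {\rm coNP}-complete. For each finite Nmatrix without nullary connectives, the
same is true of validity of ordinary sequents. In both cases the condition of
Theorem~\ref{t: dichotomy} is decidable.
\end{corollary}

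\begin{remark}
The second statement of the corollary implies the dichotomy for constraint
satisfaction. Given $\bA$, add to its universe the values $\top$ and $\bot$,
and designate only $\top$. Turn each relation $R$ into a connective whose entry
is $\{\top,\bot\}$ on the tuples of $R$ and $\{\bot\}$ elsewhere. Then
$\Gamma\Rightarrow\Delta$ is falsifiable if and only if
$\Gamma\cap\Delta=\emptyset$, the arguments of the compound members of $\Gamma$
are atomic formulas outside $\Gamma$, and these compound members form a solvable
instance of $\CSP(\bA)$.
\end{remark}

In the proof of Theorem~\ref{t: dichotomy} we may, and shall, assume that there
are no nullary connectives. Indeed, such a connective can be replaced throughout
an instance by a new atomic formula signed with its table. Thus, deleting it
from the language changes neither $\bB$ nor the complexity of the problem.

\begin{proof}[Proof of the algorithmic part of Theorem~\ref{t: dichotomy}]
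By Theorem~\ref{t: csp}, it suffices to reduce $\Sat(M,\cK)$ to $\CSP(\bB)$.
Let $\Sigma$ be a finite set of signed formulas, let $\Phi$ be the set of their
subformulas, and let
$\Phi^+=\Phi\cup\{g_j\varphi:\varphi\in\Phi,\ j=1,\ldots,r\}$. We use the
variables $S_\varphi$, $\varphi\in\Phi$, and $\cE_\varphi$,
$\varphi\in\Phi^+$, and impose
\begin{itemize}
\item (\ref{eq: sign}) on $S_\varphi$, for each $(\varphi,K)\in\Sigma$;
\item (\ref{eq: table}) on
$(S_{\varphi_1},\ldots,S_{\varphi_\ell},\cE_\varphi)$, for each
$\varphi=\ast(\varphi_1,\ldots,\varphi_\ell)\in\Phi$ with $\ell\geq2$; and
\item (\ref{eq: unary}) on
$(S_\varphi,\cE_{g_1\varphi},\ldots,\cE_{g_r\varphi},\cE_\varphi)$, for each
$\varphi\in\Phi$.
\end{itemize}
If $v$ satisfies $\Sigma$, then $S_\varphi=\{v(\varphi)\}$,
$\cE_\varphi=\{\{v(\varphi)\}\}$ is a solution.

Conversely, consider a solution. Pick any $E_\varphi\in\cE_\varphi$ for
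$\varphi\in\Phi^+\setminus\Phi$. For $\varphi\in\Phi$, going from longer
formulas to shorter ones, put
\begin{equation}
\label{eq: e phi}
E_\varphi=[S_\varphi;E_{g_1\varphi},\ldots,E_{g_r\varphi}].
\end{equation}
By~(\ref{eq: unary}), $E_\varphi\in\cE_\varphi$. In particular,
$\emptyset\neq E_\varphi\subseteq S_\varphi$. Next, going from shorter formulas
to longer ones, choose $v(\varphi)\in E_\varphi$, $\varphi\in\Phi$, subject
to~(\ref{eq: valuation}). For an atomic formula any choice will do. For
$g_j\psi$ a choice exists by~(\ref{eq: e phi}), because $v(\psi)\in E_\psi$.
For $\ast(\varphi_1,\ldots,\varphi_\ell)$, $\ell\geq2$, it exists
by~(\ref{eq: table}), because $v(\varphi_j)\in S_{\varphi_j}$.
By~(\ref{eq: sign}), $v$ satisfies $\Sigma$.
\end{proof}

\section{Translating constraints to formulas}
\label{s: hardness}

For the hardness part we define finite structures $\bH_d$, $d=0,1,\ldots$,
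whose elements record the value of a formula together with the choices that led
to it. We first reduce each $\CSP(\bH_d)$ to $\Sat(M,\cK)$. Then we transfer
cyclic polymorphisms from these structures to $\bB$.

\subsection{Histories}

Below, $u$ ranges over words in the alphabet $\{g_1,\ldots,g_r\}$, $\eps$ is the
empty word, and $u\varphi$ is the formula obtained by prefixing $u$ to
$\varphi$. A \emph{tree} is a finite set $\tau$ of words such that
$\eps\in\tau$ and $g_ju\in\tau$ implies $u\in\tau$. A \emph{run} on $\tau$ is a
map $\xi:\tau\rightarrow V$ such that $\xi(g_ju)\in g_j(\xi(u))$ whenever
$g_ju\in\tau$. A run extends to any larger tree.

Fix $d$. Let $W_d$ be the tree of all words of length at most $d$, let $X$ be
the set of runs on $W_d$, and let $\kappa$ be the number of 4-ary operations
on $\cP$.

\begin{definition}
We define \emph{schemes} $t$ and their sets of \emph{histories} $H_t$ by
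recursion. Each history $h$ has a \emph{top run} $\xi\in X$, and we write
$h[u]$ for $\xi(u)$.
\begin{itemize}
\item The symbol $\bullet$ is a scheme of height $0$, and $H_\bullet=X$. Such a
history is its own top run.
\item If $\ast$ has arity $\ell\geq2$, $t_1,\ldots,t_\ell$ are schemes, and
$u_1,\ldots,u_\ell\in W_d$, then $t=\ast(u_1t_1,\ldots,u_\ell t_\ell)$ is a
scheme. Its height exceeds the maximal height of the $t_j$ by one. The set $H_t$
consists of all $h=(\xi,h_1,\ldots,h_\ell)$ such that $\xi\in X$,
$h_j\in H_{t_j}$, and
\[
\xi(\eps)\in\ast(h_1[u_1],\ldots,h_\ell[u_\ell]).
\]
The top run of $h$ is $\xi$, and we put $\pi_j(h)=h_j$.
\end{itemize}
The sorts of $\bH_d$ are disjoint copies of the sets $H_t$, for $t$ of height at
most $\kappa$. Its relations are the graphs of the maps
$\pi_j:H_t\rightarrow H_{t_j}$ and the sets $\{h\in H_t:h[u]\in K\}$, where
$u\in W_d$ and $K\in\cK$.
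\end{definition}

\begin{proposition}
\label{p: reduction}
For each $d$, $\CSP(\bH_d)$ reduces to $\Sat(M,\cK)$ restricted to formulas of
depth at most $(\kappa+1)(d+1)$.
\end{proposition}

The obstacle is that two variables with the same $\pi_j$-images would be
translated to the same formula. Therefore, we translate each variable to a large
set of formulas, in the spirit of the sparse instances
of~\cite{FederV98,Kun13}. We need the following standard estimate. For a prime
$q$ and $z,z'\in\mathbb F_q^2$, let
\[
\chi(z,z')=z_1z_1'+z_2+z_2'.
\]
Each element of $\mathbb F_q$ is the value of $\chi$ on exactly $q^3$ pairs.

\begin{lemma}
\label{l: mixing}
Let $f,f':\mathbb F_q^2\rightarrow[0,1]$ have the means $\alpha,\alpha'$ and let
$e\in\mathbb F_q$. The mean of $f(z)f'(z')$ over the pairs with $\chi(z,z')=e$
is at least $\alpha\alpha'-q^{-1/2}$.
\end{lemma}

\begin{proof}
For a uniformly random $z$, the elements $e-z_2-z_1a$, $a\in\mathbb F_q$, are
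uniform and pairwise independent. Hence,
$Z=q^{-1}\sum_a f'(a,e-z_2-z_1a)$ has mean $\alpha'$ and variance at most $1/q$.
The mean in question is $\mathbb E[f(z)Z]$, and it differs from $\alpha\alpha'$
by at most $\mathbb E|Z-\alpha'|\leq q^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p: reduction}]
Consider an instance of $\CSP(\bH_d)$. We may assume that each of its variables
has one sort, and we call the height of that sort the height of the variable.
As long as there are constraints $\pi_j(y)=y'$ and $\pi_j(y)=y''$ with distinct
$y'$ and $y''$, identify $y'$ with $y''$. Then, recursively, add new variables
for the missing $\pi_j$-images. This preserves solvability and increases the
size by a constant factor at most. Now each variable $y$ of sort
$\ast(u_1t_1,\ldots,u_\ell t_\ell)$ has, for each $j$, exactly one constraint
$\pi_j(y)=y_j$.

Let $m\geq2$ bound the arities of the connectives. Put $\delta_0=1/|X|$ and
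$\delta_{k+1}=\delta_k^m/(2|X|)$. Let $q$ be the least prime that exceeds the
number of variables and satisfies $q^{-1/2}\leq\delta_\kappa^m/2$. Assign
distinct elements $e_y\in\mathbb F_q$ to the variables.

In the order of increasing height, we define pairwise disjoint sets of formulas
$F_y$. We also define a map $\lambda$ from their union to $\mathbb F_q^2$ that
takes all values equally often on each $F_y$. If $y$ has sort $\bullet$, then
$F_y$ consists of $q^2$ new atomic formulas. If $y$ has sort
$\ast(u_1t_1,\ldots,u_\ell t_\ell)$, then
\begin{equation}
\label{eq: cloud}
F_y=\{\ast(u_1\psi_1,\ldots,u_\ell\psi_\ell):
\psi_j\in F_{y_j},\ \chi(\lambda(\psi_1),\lambda(\psi_2))=e_y\}.
\end{equation}
No member of these sets begins with a unary connective. So, a formula
in~(\ref{eq: cloud}) determines $\psi_1,\ldots,\psi_\ell$ and, with them, $e_y$.
This proves disjointness. Also, $|F_y|=q^{-1}\prod_j|F_{y_j}|$ is a power of $q$
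divisible by $q^2$, so $\lambda$ can be extended to $F_y$ as required.

Let $\Sigma$ consist of all $(u\psi,K)$ such that $\psi\in F_y$ and the instance
has the constraint $y[u]\in K$. Since $|F_y|\leq q^{2m^\kappa}$, the set
$\Sigma$ is computable in polynomial time. Its formulas have the stated depth.

Suppose that $y\mapsto h_y$ is a solution. Put $v(u\psi)=h_y[u]$ for
$\psi\in F_y$ and $u\in W_d$. By disjointness, $v$ is well defined. Its domain
is closed under subformulas, it satisfies~(\ref{eq: valuation}) by the
definition of a history, and it satisfies $\Sigma$.

Conversely, suppose that $v$ satisfies $\Sigma$. For a formula $\psi$, let
$\xi_\psi\in X$ be the run $u\mapsto v(u\psi)$. By induction on the height $k$
of $y$, we find a history $h_y$ and a set $G_y\subseteq F_y$ such that
\begin{itemize}
\item $|G_y|\geq\delta_k|F_y|$;
\item for all $\psi\in G_y$, $\xi_\psi$ is the top run of $h_y$; and
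\item if $k>0$, then $\pi_j(h_y)=h_{y_j}$ for all $j$.
\end{itemize}
For $k=0$, let $h_y$ be a most frequent value of $\xi_\psi$ on $F_y$, and let
$G_y$ be the set on which it is taken.

Let $k>0$ and let $\alpha_j=|G_{y_j}|/|F_{y_j}|\geq\delta_{k-1}$. In a uniformly
random member of~(\ref{eq: cloud}), the pair $(\lambda(\psi_1),\lambda(\psi_2))$
is uniform among the pairs with $\chi=e_y$. Given this pair,
$\psi_1,\ldots,\psi_\ell$ are independent; the first two are uniform in their
$\lambda$-fibers, and the others are uniform in their sets $F_{y_j}$. Apply
Lemma~\ref{l: mixing} to the densities of $G_{y_1}$ and $G_{y_2}$ in the fibers.
It follows that the proportion of members of $F_y$ with $\psi_j\in G_{y_j}$ for
all $j$ is at least
\[
(\alpha_1\alpha_2-q^{-1/2})\,\alpha_3\cdots\alpha_\ell
\ \geq\ \delta_{k-1}^m-q^{-1/2}\ \geq\ \delta_{k-1}^m/2.
\]
Let $\xi$ be a most frequent value of $\xi_\psi$ among these members, and let
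$G_y$ consist of those of them that have this value. Then
$|G_y|\geq\delta_k|F_y|$. By~(\ref{eq: valuation}), applied to any member of
$G_y$, the tuple $h_y=(\xi,h_{y_1},\ldots,h_{y_\ell})$ is a history. This
completes the induction.

Finally, if $y[u]\in K$ is a constraint, then $h_y[u]=v(u\psi)\in K$, where
$\psi$ is any member of $G_y$. Thus, $y\mapsto h_y$ is a solution.
\end{proof}

\subsection{Replacing histories with sets}

The value returned by a polymorphism of $\bH_d$ may depend on whole histories.
We remove this dependence by collecting all possible outcomes in one set.
Identities are usually lost in the passage to sets, but those in which each
variable occurs once on each side survive it, cf.~\cite{Gautam57}. This is why
we use cyclic operations.

For a tree $\tau$ and a map $\sigma:\tau\rightarrow\cP$, let
\[
E(\sigma)=\{\xi(\eps):\xi\mbox{ is a run on }\tau\mbox{ and }
\xi(u)\in\sigma(u)\mbox{ for all }u\in\tau\}.
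\]
We regard $\sigma$ as a tuple and define the following relations on $\cP$, where
$\ast$ has arity $\ell\geq2$:
\begin{align*}
R^\tau&=\{\sigma:E(\sigma)\neq\emptyset\},\\
R^\tau_\ast&=\{(S_1,\ldots,S_\ell,\sigma):
\ast(a_1,\ldots,a_\ell)\cap E(\sigma)\neq\emptyset
\mbox{ for all }a_1\in S_1,\ldots,a_\ell\in S_\ell\}.
\end{align*}
Let $\bA_d$ be the set $\cP$ with the relations~(\ref{eq: sign}) and all
$R^\tau$ and $R^\tau_\ast$ with $\tau\subseteq W_d$.

\begin{lemma}
\label{l: sets}
If $\bH_d$ has a cyclic polymorphism, then $\bA_d$ has a Siggers polymorphism.
\end{lemma}

\begin{proof}
Let $(c_t)_t$ be a cyclic polymorphism of $\bH_d$ of arity $p$. For
$k=0,\ldots,\kappa$, let $w_k(S^1,\ldots,S^p)$ be the set of all values
\begin{equation}
\label{eq: w k}
c_t(h^1,\ldots,h^p)[u],
\end{equation}
where $t$ has height at most $k$, $u\in W_d$, and $h^i\in H_t$ satisfy
$h^i[u]\in S^i$, $i=1,\ldots,p$. Taking $t=\bullet$ and $u=\eps$, we see that
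this set is non-empty. So, $w_k$ is an operation on $\cP$. It is cyclic and
preserves~(\ref{eq: sign}), because the $c_t$ are cyclic and preserve the unary
relations of $\bH_d$.

Let $\sigma^1,\ldots,\sigma^p\in R^\tau$. Extend runs witnessing this to
$h^1,\ldots,h^p\in H_\bullet$. Then the restriction of
$c_\bullet(h^1,\ldots,h^p)$ to $\tau$ witnesses
$w_k(\sigma^1,\ldots,\sigma^p)\in R^\tau$.

Next, let $k<k'\leq\kappa$ and let
$(S_1^i,\ldots,S_\ell^i,\sigma^i)\in R^\tau_\ast$, $i=1,\ldots,p$. We claim that
\begin{equation}
\label{eq: layers}
\bigl(w_k(S_1^1,\ldots,S_1^p),\ldots,w_k(S_\ell^1,\ldots,S_\ell^p),
w_{k'}(\sigma^1,\ldots,\sigma^p)\bigr)\in R^\tau_\ast.
\end{equation}
For $j=1,\ldots,\ell$, take $a_j\in w_k(S_j^1,\ldots,S_j^p)$ and write it in the
form~(\ref{eq: w k}):
\[
a_j=c_{t_j}(h_j^1,\ldots,h_j^p)[u_j],\qquad h_j^i[u_j]\in S_j^i.
\]
By the definition of $R^\tau_\ast$, for each $i$ there is $\xi^i\in X$ such that
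$\xi^i(\eps)\in\ast(h_1^i[u_1],\ldots,h_\ell^i[u_\ell])$ and
$\xi^i(u)\in\sigma^i(u)$ for all $u\in\tau$. Then
$h^i=(\xi^i,h_1^i,\ldots,h_\ell^i)$ is a history of the scheme
$t=\ast(u_1t_1,\ldots,u_\ell t_\ell)$, whose height is at most $k'$. Let
$h=c_t(h^1,\ldots,h^p)$. The graphs of the $\pi_j$ are preserved, so
$\pi_j(h)[u_j]=a_j$ and, consequently, $h[\eps]\in\ast(a_1,\ldots,a_\ell)$. In
addition, $h[u]\in w_{k'}(\sigma^1(u),\ldots,\sigma^p(u))$ for all $u\in\tau$.
Hence, $h[\eps]\in E(w_{k'}(\sigma^1,\ldots,\sigma^p))$, which
proves~(\ref{eq: layers}).

Consider the structure whose sorts are $\kappa+1$ copies of $\cP$, numbered
$0,\ldots,\kappa$. Each copy carries the relations~(\ref{eq: sign}) and
$R^\tau$. For all $k<k'$, there are also the relations $R^\tau_\ast$ with
$S_1,\ldots,S_\ell$ in copy $k$ and $\sigma$ in copy $k'$. We have shown that
$(w_0,\ldots,w_\kappa)$ is a cyclic polymorphism of this structure. By
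Theorem~\ref{t: csp}, it has a Siggers polymorphism $(s_0,\ldots,s_\kappa)$. By
the choice of $\kappa$, $s_k=s_{k'}$ for some $k<k'$, and this operation is a
polymorphism of $\bA_d$.\footnote{The pigeonhole principle cannot be applied
to the $w_k$ directly, because $p$ may depend on $\kappa$.}
\end{proof}

The sort $\cQ$ serves to replace the infinitely many relations $R^\tau$ and
$R^\tau_\ast$ with finitely many.

\begin{lemma}
\label{l: families}
If one cyclic operation $w$ is a polymorphism of all $\bA_d$, then $\bB$ has a
cyclic polymorphism.
\end{lemma}

\begin{proof}
Let $p$ be the arity of $w$. For $\cE^1,\ldots,\cE^p\in\cQ$, let
$\widehat w(\cE^1,\ldots,\cE^p)$ be the family of all sets
\begin{equation}
\label{eq: w hat}
E(w(\sigma^1,\ldots,\sigma^p)),
\end{equation}
where $\sigma^1,\ldots,\sigma^p$ are maps from one and the same tree $\tau$ to
$\cP$ and $E(\sigma^i)\in\cE^i$, $i=1,\ldots,p$. The choice $\tau=\{\eps\}$
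shows that this family is non-empty. Its members are non-empty, since $w$
preserves $R^\tau$. So, $\widehat w$ is an operation on $\cQ$, and it is cyclic.
We show that $(w,\widehat w)$ is a polymorphism of $\bB$. The
relations~(\ref{eq: sign}) are preserved by assumption.

Let $(S_1^i,\ldots,S_\ell^i,\cE^i)$, $i=1,\ldots,p$, satisfy~(\ref{eq: table}),
and consider a set~(\ref{eq: w hat}). Then
$(S_1^i,\ldots,S_\ell^i,\sigma^i)\in R^\tau_\ast$ for all $i$. Since $w$
preserves $R^\tau_\ast$, the set~(\ref{eq: w hat}) meets
$\ast(a_1,\ldots,a_\ell)$ whenever $a_j\in w(S_j^1,\ldots,S_j^p)$ for all $j$.
Thus, (\ref{eq: table}) is preserved.

Let $(S^i,\cE_1^i,\ldots,\cE_r^i,\cE^i)$, $i=1,\ldots,p$,
satisfy~(\ref{eq: unary}). For $j=1,\ldots,r$, take
$E_j\in\widehat w(\cE_j^1,\ldots,\cE_j^p)$, witnessed by maps
$\sigma_j^1,\ldots,\sigma_j^p$ on a tree $\tau_j$. On the tree
$\{\eps\}\cup\{ug_j:u\in\tau_j,\ j=1,\ldots,r\}$ define
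\[
\sigma^i(\eps)=S^i,\qquad \sigma^i(ug_j)=\sigma_j^i(u).
\]
Once the value of a run at $\eps$ is fixed, its parts on the $r$ subtrees are
chosen independently. Hence,
$E(\sigma^i)=[S^i;E(\sigma_1^i),\ldots,E(\sigma_r^i)]$, and this set is in
$\cE^i$ by~(\ref{eq: unary}). For the same reason,
\[
[w(S^1,\ldots,S^p);E_1,\ldots,E_r]=E(w(\sigma^1,\ldots,\sigma^p)),
\]
and the right-hand side is in $\widehat w(\cE^1,\ldots,\cE^p)$. Thus,
(\ref{eq: unary}) is preserved as well.
\end{proof}

\begin{proof}[Proof of the hardness part of Theorem~\ref{t: dichotomy}]
Suppose that every $\bH_d$ has a cyclic polymorphism, and fix a prime $p>|\cP|$.
By Lemma~\ref{l: sets} and Theorem~\ref{t: csp}, every $\bA_d$ has a cyclic
polymorphism of arity $p$. There are finitely many $p$-ary operations on $\cP$,
and each relation of $\bA_d$ is a relation of $\bA_{d+1}$. Therefore, one
operation serves for all $d$. By Lemma~\ref{l: families} and
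Theorem~\ref{t: csp}, $\bB$ has a Siggers polymorphism.

Consequently, if $\bB$ has no Siggers polymorphism, then some $\bH_d$ has no
cyclic one. By Theorem~\ref{t: csp}, $\CSP(\bH_d)$ is NP-complete, and it
remains to apply Proposition~\ref{p: reduction}.
\end{proof}

\section{Removing the labels}
\label{s: labels}

With labels, a nullary connective can be imitated by an atomic formula. Without
them this may be impossible, and the outcome is entirely different. Throughout
this section, $L\subseteq\{0,1\}^*$ is a language in coNP other than $\emptyset$
and $\{0,1\}^*$.

\begin{theorem}[Ordinary sequents]
\label{t: ordinary}
There is a finite Nmatrix with exactly one nullary connective whose set of valid
ordinary sequents is polynomial-time equivalent to $L$.
\end{theorem}

\begin{theorem}[Single conclusion]
\label{t: single}
There is a finite Nmatrix without nullary connectives whose single-conclusion
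consequence is polynomial-time equivalent to $L$.
\end{theorem}

Both Nmatrices are computable from a polynomially clocked non-deterministic
machine accepting the complement of $L$.

\begin{corollary}
Assume $\mathrm P\neq\mathrm{NP}$. In each of these two settings, there is an
Nmatrix whose problem is neither in {\rm P} nor {\rm coNP}-complete, and it is
undecidable whether the problem of a given Nmatrix is in {\rm P}.
\end{corollary}

\begin{proof}
By Ladner's theorem~\cite{Ladner75}, NP contains a language that is neither in P
nor NP-complete. Take its complement for $L$. For the second statement, given a
Turing machine, let the complement of $L$ consist of one fixed word and of the
codes $x$ of satisfiable Boolean formulas such that the machine halts on the
empty input within $|x|$ steps. Then $L$ is coNP-complete if the machine halts,
and is in P otherwise.
\end{proof}

\subsection{Ordinary sequents}

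We construct an Nmatrix in which a sequent can describe a computation, and in
which an incomplete description can always be falsified. A similar plan is
used in~\cite{FederV98} to show that certain fragments of existential
second-order logic have no dichotomy. The use of non-determinism for marking
numerals, and the device of giving values a designated and an undesignated copy,
are found in~\cite{CaleiroFM24}.

We start from the tableau encoding of computations that underlies the theorems
of Cook and Fagin, cf.~\cite[Chapter~9]{Libkin04}. A binary word
$x=x_0\cdots x_N$ is regarded as the ordered set $\{0,\ldots,N\}$ with a
predicate for the letter $1$.

\begin{lemma}
\label{l: tiling}
There are a finite non-empty set $T$, a number $k\geq1$, relations
$\rho_1,\ldots,\rho_m\subseteq T^2$, and first-order formulas
$\eta_1,\ldots,\eta_m$ with $2k$ free variables such that, for $N\geq1$, the
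following holds. A word $x=x_0\cdots x_N$ is outside $L$ if and only if there is
a map $f:\{0,\ldots,N\}^k\rightarrow T$ such that, for all $c$, $\bi$, and $\bj$,
\begin{equation}
\label{eq: tiling}
x\models\eta_c(\bi,\bj)\quad\mbox{implies}\quad(f(\bi),f(\bj))\in\rho_c.
\end{equation}
\end{lemma}

\begin{proof}
Take a one-tape non-deterministic machine for the complement of $L$ and a
sufficiently large even $k$. In the usual way, the machine accepts $x$ if and
only if a square of side $(N+1)^{k/2}$ can be tiled from a fixed finite set $T$,
subject to conditions on horizontal and vertical neighbors and to boundary
conditions expressing the input and acceptance. Writing the coordinates in base
$N+1$ turns the cells into $k$-tuples of positions. Both neighbor relations are
then first-order definable, and so is the set of cells subject to any one
boundary condition. A condition on a single cell $\bi$ is treated as a condition
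on $(\bi,\bi)$.
\end{proof}

A \emph{letter} is a tuple $(\beta_0,\beta_1,I,\mu)$, where $\beta_0$ and
$\beta_1$ are bits, $I\subseteq\{1,\ldots,2k\}$ is a set of \emph{marks}, and
the \emph{mode} $\mu$ is $\mathit{tile}$, $\mathit{gap}$, or a pair
$(c,\beta)\in\{1,\ldots,m\}\times\{0,1\}$. A non-empty string of letters is
\emph{legal} if all its letters have the same mode $\mu$ and one of the following
holds.
\begin{itemize}
\item $\mu=\mathit{tile}$.
\item $\mu=\mathit{gap}$, and $\beta_0=\beta_1$ in some letter.
\item $\mu=(c,\beta)$, each mark occurs in exactly one letter, and, in the word
formed by the bits $\beta_1$, the formula $\eta_c$ has truth value $1-\beta$ at
the positions of the marks $1,\ldots,2k$.
\end{itemize}
Legality is a first-order property of strings. By the
B\"uchi--Elgot--Trakhtenbrot theorem~\cite[Chapter~7]{Libkin04}, it is
recognized by a complete deterministic finite automaton, which we fix.

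\medskip
The Nmatrix $M$ has a nullary connective $\mathsf o$, unary connectives
$\mathsf s,\mathsf e,\mathsf b_0,\mathsf b_1$, a $k$-ary connective $\mathsf f$,
and binary connectives $\mathsf t_1,\ldots,\mathsf t_m$. A truth value is a pair
consisting of a \emph{core} and a \emph{bit}, and it is designated if the bit is
$1$. The cores are
\begin{itemize}
\item the \emph{position cores} $(\lambda,z,\theta)$, where $\lambda$ is a
letter, $z$ is a state of the automaton, $\theta\in\{0,1\}$, and $\theta=1$ only
if $z$ is accepting;
\item the \emph{cell cores} $(a,\mu,J)$, where $a\in T$, $\mu$ is a mode, and
$J\subseteq\{1,2\}$; and
\item two more symbols, $\infty$ and $\circ$.
\end{itemize}
Each table entry depends only on the cores of the arguments, and is the product
of a set of cores and a set of bits. These sets are $\{\circ\}$ and $\{0,1\}$,
respectively, except as stated below.
\begin{itemize}
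\item The core of $\mathsf o$ is $\infty$ or any position core
$(\lambda,z,\theta)$ such that $\lambda$ leads from the initial state to $z$.
\item On $(\lambda,z,0)$, $\mathsf s$ gives any position core
$(\lambda',z',\theta')$ such that $\lambda'$ leads from $z$ to $z'$. On
$(\lambda,z,1)$ and on $\infty$ it gives the core $\infty$.
\item On $(\lambda,z,\theta)$, $\mathsf e$ gives the bit $\theta$, and
$\mathsf b_0,\mathsf b_1$ give the bits $\beta_0,\beta_1$ of $\lambda$,
respectively. On $\infty$, $\mathsf e$ gives the bit $0$.
\item On $k$ position cores, $\mathsf f$ gives any core $(a,\mu,J)$, $a\in T$.
Here $\mu$ is the mode of the first argument; $1\in J$ if and only if, for every
$l$, the $l$th argument has the mark $l$; and $2\in J$ if and only if, for every
$l$, it has the mark $k+l$.
\item On cell cores $(a,\mu,J)$ and $(a',\mu',J')$, $\mathsf t_c$ gives the bit
$0$ if $\mu=\mathit{tile}$ and $(a,a')\notin\rho_c$. It gives the bit $\beta$ if
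$\mu=(c,\beta)$, $1\in J$, and $2\in J'$.
\end{itemize}

We write $i$ for the \emph{numeral} $\mathsf s^i\mathsf o$. For $k$-tuples of
numerals $\bi$ and $\bj$, we write $\mathsf t_c[\bi,\bj]$ for
$\mathsf t_c(\mathsf f(\bi),\mathsf f(\bj))$. The formulas $\mathsf e(i)$,
$\mathsf b_0(i)$, $\mathsf b_1(i)$, and $\mathsf t_c[\bi,\bj]$ are called
\emph{tests}. The numerals, the formulas $\mathsf f(\bi)$, and the tests form a
set closed under subformulas. By inspection of the tables, an assignment
satisfying~(\ref{eq: valuation}) on this set extends to a valuation in which all
other formulas have the core $\circ$ and arbitrarily prescribed bits. The bits
of the numerals and of the formulas $\mathsf f(\bi)$ are arbitrary, too. Thus,
if $\Gamma\cap\Delta=\emptyset$, only the tests matter for falsifying
$\Gamma\Rightarrow\Delta$.

A valuation designates $\mathsf e(N)$ if and only if the numeral $N$ has a
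position core with $\theta=1$. In this case, the numerals $0,\ldots,N$ spell a
legal string, all larger numerals have the core $\infty$, and no other
$\mathsf e(i)$ is designated. The remaining tests that involve a numeral larger
than $N$ may have either bit. Moreover, every legal string of length $N+1$ is
spelled by some valuation designating $\mathsf e(N)$, with any prescribed
elements of $T$ in the cores of the formulas $\mathsf f(\bi)$,
$\bi\in\{0,\ldots,N\}^k$.

For a word $x=x_0\cdots x_N$ we define the following sets, in which all numerals
range over $0,\ldots,N$:
\begin{align*}
\Gamma_x&=\{\mathsf e(N)\}\cup\{\mathsf b_{x_i}(i):i\leq N\}\cup
\{\mathsf t_c[\bi,\bj]:x\models\eta_c(\bi,\bj)\},\\
\Delta_x&=\{\mathsf b_{1-x_i}(i):i\leq N\}\cup
\{\mathsf t_c[\bi,\bj]:x\not\models\eta_c(\bi,\bj)\}.
\end{align*}
A sequent $\Gamma\Rightarrow\Delta$ \emph{displays} $x$ if
$\Gamma_x\subseteq\Gamma$ and $\Delta_x\subseteq\Delta$.

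\begin{lemma}
\label{l: display}
Let $\Gamma\cap\Delta=\emptyset$ and let $N$ be the only numeral with
$\mathsf e(N)\in\Gamma$.
\begin{enumerate}
\item If $\Gamma\Rightarrow\Delta$ displays no word, then it is not valid.
\item If it displays $x$ and $N\geq1$, then it is valid if and only if $x\in L$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Suppose first that, for some $i\leq N$, the set
$\{\mathsf b_0(i),\mathsf b_1(i)\}$ misses $\Gamma$ or misses $\Delta$. Then the
bits $\beta_0,\beta_1$ at the positions $0,\ldots,N$ can be chosen in agreement
with $\Gamma$ and $\Delta$ so that they are equal at $i$. With the mode
$\mathit{gap}$, this gives a legal string. In this mode no test
$\mathsf t_c[\bi,\bj]$ is restricted, so the sequent can be falsified.

Otherwise, there is a word $x$ such that $\mathsf b_{x_i}(i)\in\Gamma$ and
$\mathsf b_{1-x_i}(i)\in\Delta$ for all $i\leq N$. Since $x$ is not displayed,
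some $\mathsf t_c[\bi,\bj]$ belongs to $\Gamma_x\setminus\Gamma$ or to
$\Delta_x\setminus\Delta$. Let $\beta=0$ in the former case and $\beta=1$ in the
latter. Consider the string with the bits $\beta_1=x_i$ and $\beta_0=1-x_i$ at
position $i$, the marks at $\bi,\bj$, and the mode $(c,\beta)$. It is legal. It
forces the bit $\beta$ on $\mathsf t_c[\bi,\bj]$, which agrees with $\Gamma$ and
$\Delta$, and it restricts no other test beginning with one of
$\mathsf t_1,\ldots,\mathsf t_m$. Again, the sequent can be falsified.

2. Let $v$ falsify the sequent. In the legal string spelled by $v$, the letter at
position $i$ has $\beta_1=x_i$ and $\beta_0=1-x_i$. So, the mode is not
$\mathit{gap}$. The bit of each $\mathsf t_c[\bi,\bj]$ with numerals at most $N$
is the truth value of $\eta_c(\bi,\bj)$ in $x$. So, the mode is not $(c,\beta)$
either, for the marked test would then have both the bit $\beta$ and the bit
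$1-\beta$. Hence, the mode is $\mathit{tile}$. Let $f(\bi)$ be the element of
$T$ in the core of $\mathsf f(\bi)$. Since $v$ designates $\Gamma_x$, the map $f$
satisfies~(\ref{eq: tiling}), and $x\notin L$.

Conversely, let $x\notin L$ and let $f$ satisfy~(\ref{eq: tiling}). Use the
string with the above bits and the mode $\mathit{tile}$, and put $f(\bi)$ in the
core of $\mathsf f(\bi)$. Then all tests in $\Gamma_x$ may get the bit $1$, and
all tests in $\Delta_x$ may get the bit $0$. Every other test is either
unrestricted or is an undesignated $\mathsf e(i)\notin\Gamma$. As
$\Gamma\cap\Delta=\emptyset$, the sequent can be falsified.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t: ordinary}]
By Lemma~\ref{l: display}, the map $x\mapsto(\Gamma_x\Rightarrow\Delta_x)$
reduces $L$ to validity. The three words of length less than two are instead
sent to $\mathsf o\Rightarrow\mathsf o$ or to $\ \Rightarrow\mathsf o$, as
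appropriate.

For the converse reduction, consider $\Gamma\Rightarrow\Delta$. If
$\Gamma\cap\Delta\neq\emptyset$ or $\Gamma$ contains two tests $\mathsf e(i)$,
the sequent is valid. Otherwise, if $\Gamma$ contains no such test, the sequent
is falsified by giving $\mathsf o$ the core $\infty$. In the remaining case,
$\Gamma$ contains exactly one test $\mathsf e(N)$, and $N$ is less than the size
of the sequent. If $N=0$, validity depends only on the membership of finitely
many fixed tests in $\Gamma$ and $\Delta$. Let $N\geq1$. The tests
$\mathsf b_0(i),\mathsf b_1(i)$ leave at most one candidate for a displayed word
$x$, and $\Gamma_x\cup\Delta_x$ has $O(N^{2k})$ members. So, in polynomial time,
we either find a displayed word $x$ and output it, or conclude that the sequent
is not valid. Whenever the answer has been determined, we output a fixed member
or non-member of $L$.
\end{proof}

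\subsection{Single conclusion}

\begin{proof}[Proof of Theorem~\ref{t: single}]
Let $M$ be the Nmatrix just constructed, with values $V$ and designated values
$D$. Call a formula or a sequent \emph{closed} if it contains no atomic formulas
(that is, no propositional variables). The above reduction of $L$ produces only
non-empty closed sequents. Hence, $L$ is also equivalent to the validity of such
sequents in $M$. We shall pack a closed sequent into one formula.

The Nmatrix $M'$ has the connectives of $M$, except that $\mathsf o$ is now
unary. It also has unary connectives $+$ and $-$ and a binary connective
$\wedge$. Its values again consist of a core and a bit, and are designated if
the bit is $1$. The cores are a symbol $\diamond$ and the pairs $(a,\gamma)$,
where $a\in V\cup\{\mathit{yes},\mathit{no}\}$ and $\gamma\in\{1,2\}$ is a
\emph{color}. Table entries depend only on the cores of the arguments. A core
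$(\mathit{no},\gamma)$ enters an entry with the bit $1$ only, and any other core
enters it with both bits. The cores in the entries are as follows.
\begin{itemize}
\item On any argument, $\mathsf o$ gives all $(a,\gamma)$ with $a$ in the
$M$-table of $\mathsf o$ and $\gamma\in\{1,2\}$.
\item On $(a_1,\gamma),\ldots,(a_\ell,\gamma)$ with $a_j\in V$, any other
connective $\ast$ of $M$ gives all $(a,\gamma)$ with
$a\in\ast(a_1,\ldots,a_\ell)$.
\item On $(a,\gamma)$ with $a\in V$, $+$ gives $(\mathit{yes},\gamma)$ if
$a\in D$ and $(\mathit{no},\gamma)$ otherwise, and $-$ does the opposite.
\item On two cores from $\{\mathit{yes},\mathit{no}\}\times\{\gamma\}$, $\wedge$
gives their conjunction, with the color $\gamma$.
\item In all other cases the core is $\diamond$.
\end{itemize}

Call $\varphi$ \emph{forced} if every valuation gives it a core
$(\mathit{no},\gamma)$. Then $\Gamma\Rightarrow\varphi$ is valid in $M'$ if and
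only if $\varphi\in\Gamma$ or $\varphi$ is forced. Indeed, a forced formula is
not atomic, and so always has the bit $1$. On the other hand, if a valuation
gives $\varphi$ some other core, we may reset the bit of $\varphi$ to $0$ and
the bits of all other formulas to $1$.

The \emph{leaves} of $\varphi$ are the maximal occurrences of subformulas
beginning with $\mathsf o$. The \emph{skeleton} of $\varphi$ results from
replacing each leaf with the nullary $\mathsf o$. We distinguish three cases.

First, suppose that the skeleton is not built by $\wedge$ from one or more
formulas $+\psi$ and $-\psi$, with $\psi$ a closed formula of $M$. Give all
atomic formulas the core $\diamond$. By induction, a formula then has a core in
$V\times\{1,2\}$ only if its skeleton is a closed formula of $M$, and a core in
$\{\mathit{yes},\mathit{no}\}\times\{1,2\}$ only if its skeleton is a conjunction
of the above kind. So, $\varphi$ is not forced.

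Second, suppose that two leaves are different formulas. Some valuation gives them
different colors. A formula whose core is not $\diamond$ has the color of each of
its leaves. So, $\varphi$ gets the core $\diamond$ and is not forced.

In the remaining case, the skeleton is such a conjunction and all leaves are the
same formula $\mathsf o(\omega)$. Substituting $\mathsf o(\omega)$ for
$\mathsf o$ is injective on the closed formulas of $M$ and produces no subformula
of $\omega$. Under any valuation of $M'$, all resulting formulas have the color
of $\mathsf o(\omega)$. Thus, the assignments of elements of $V$ to these
formulas by valuations of $M'$ are exactly the assignments to the corresponding
closed formulas by valuations of $M$. Consequently, $\varphi$ is forced if and
only if the sequent
\[
\{\psi:+\psi\mbox{ is a conjunct of the skeleton}\}\ \Rightarrow\
\{\psi:-\psi\mbox{ is a conjunct of the skeleton}\}
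\]
is valid in $M$.

The three cases are recognizable in polynomial time, and every non-empty closed
sequent arises in the third case from a formula of linear size, with $\omega$
atomic. This gives the reductions in both directions.
\end{proof}

\appendix

\section{Partial truth tables}

A \emph{partial} Nmatrix~\cite{BaazLZ13} may have empty table entries.
Valuations are still defined on all formulas, and validity is defined as in
Section~\ref{s: signs}.

\begin{corollary}
For each finite partial Nmatrix $M$, validity of labelled sequents is in {\rm P}
or is {\rm coNP}-complete.
\end{corollary}

\begin{proof}
Call a non-empty set $U\subseteq V$ \emph{total} if every entry with arguments in
$U$ meets $U$. Intersecting these entries with $U$ gives an Nmatrix $M_U$. The
range of a valuation is total. Hence, the valuations of $M$ are exactly those of
the Nmatrices $M_U$, where $U$ is a maximal total set. If all the corresponding
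problems $\Sat(M_U,2^U)$ are in P, then so is $\Sat(M,2^V)$.

Otherwise, by Theorem~\ref{t: dichotomy}, one of them, $\Sat(M_U,2^U)$, is
NP-complete. Add to an instance of it the signed formulas $(p_a,\{a\})$,
$a\in U$, where the $p_a$ are new atomic formulas. The range of any valuation of
$M$ satisfying them includes $U$ and, by maximality, equals $U$. This reduces
$\Sat(M_U,2^U)$ to $\Sat(M,2^V)$. The latter problem is in NP, being a finite
union of problems in NP.
\end{proof}

\end{document}
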